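# Friends of Friends: Existence and Complexity of Stable Matchings with Altruism and Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pairwise stable matchings in two-sided markets without money, where players may have several partners, value them as gross substitutes, and care about the rewards of other players. Such caring creates externalities that the classical existence proofs do not allow. We show that if rewards are monotone, a stable matching nevertheless exists for all nonnegative altruism weights.

We then consider the friendship model of Anshelevich, Bhardwaj and Hoefer, in which a player gives weight $\alpha_1\in(0,1]$ to its neighbors and $\alpha_2\le\alpha_1$ to players at distance two. We find a sharp threshold at $\alpha_2=\alpha_1^2$. If $\alpha_2\ge\alpha_1^2$, a stable matching exists even without monotonicity and can be computed in polynomial time. If $\alpha_2<\alpha_1^2$, negative rewards can rule out stable matchings. For every fixed rational pair in this second range, finding a stable matching for monotone rewards given by tables is PPAD-complete, even in many-to-one markets with bounded degrees, capacities and rewards. For monotone rewards we also determine the worst-case price of stability.

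## 1 Introduction

Two-sided stable matching is the standard model for assigning residents to hospitals, students to schools, and workers to firms. In these markets a player can take several partners, and the value of one partner depends on who the others are. The theory rests on the assumption that partners are *substitutes*. Under it, stable matchings exist and deferred acceptance finds one [11, 17, 18, 20].

The theory also assumes that players are indifferent to what happens to others. Anshelevich, Bhardwaj and Hoefer [2] removed this assumption for one-to-one matching. In their model a player values the rewards of other players, with weights that decay with distance in the network. They showed that such friendship can make stable matchings far more efficient. In bipartite graphs it causes no difficulty for existence or computation. Each player can rank an edge by its own reward plus the weighted reward of its partner, and the Gale–Shapley algorithm applies to these rankings [2, Section 4.1].

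That argument needs every edge to have a fixed value. With diminishing returns, how much a worker helps a firm depends on the firm's other employees, and so does an altruistic worker's wish to join. Suppose a firm fills its positions with unproductive workers because they need the jobs. It is now short of productive staff, and productive workers who would not otherwise have come may join out of concern for it. The two groups act as complements, although every reward function treats partners as substitutes.

In this paper we ask what remains of the theory of substitutes when players care about each other. For monotone rewards, existence survives in full. The complexity of finding a stable matching turns on how much players care about the friends of their friends.

### 1.1 Stable Matching with Substitutes and Friendship

**Markets.** We are given a simple bipartite graph $G=(A\cup B,E)$ with $m$ edges. The players in $A$ are *workers* and those in $B$ are *firms*. Let $E_v$ be the set of edges at $v$, and write $S_v=S\cap E_v$. Player $v$ has a family $\mathcal F_v\subseteq 2^{E_v}$ of feasible sets, which contains $\emptyset$ and all singletons and is closed under taking subsets. It also has a reward function $R_v:\mathcal F_v\to\mathbb R$ with $R_v(\emptyset)=0$. Infeasible sets have reward $-\infty$. A *matching* is a set $M\subseteq E$ with $M_v\in\mathcal F_v$ for all $v$. We let $L$ be the largest absolute reward of a feasible set.

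Throughout, rewards satisfy the *gross substitutes* condition [20], in its exchange form, also called $M^\natural$-concavity [16, 21]. For feasible $S,T$ and $e\in S\setminus T$, it requires

$$R_v(S)+R_v(T)\le\max\Big\{R_v(S-e)+R_v(T+e),\ \max_{f\in T\setminus S}\big[R_v(S-e+f)+R_v(T+e-f)\big]\Big\}.$$

A standard example is an additive function plus a concave function of $|S\cap Y|$ for a fixed set $Y$, under a capacity bound on $|S|$. Rewards are *monotone* if $R_v(S)\le R_v(T)$ whenever $S\subseteq T\in\mathcal F_v$.

**Altruism and Friendship.** The *perceived utility* of player $u$ is

$$U_u(M)=\sum_v a_{uv}R_v(M_v),\qquad a_{uu}=1,\quad a_{uv}\ge0 .$$

The *friendship utilities* of [2] are the case where $a_{uv}=\alpha_d$ for players at distance $d$ in $G$, with $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$. We abbreviate $\alpha=\alpha_1$ and $\beta=\alpha_2$. For friendship utilities we always assume $\alpha>0$, since $\alpha=0$ is the classical model.

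An edge $uv\notin M$ is a *blocking pair* if adding it, and dropping some (possibly no) edges at $u$ and $v$, gives a matching in which both $u$ and $v$ have strictly larger perceived utility. A matching is *stable* if it has no blocking pair and no player strictly gains by dropping some of its own edges. We do not consider larger coalitions.

**Social Welfare.** As in [2], the welfare of $M$ is $W(M)=\sum_vR_v(M_v)$. We let $M^*$ denote a matching of maximum welfare. The *price of stability* is the ratio of $W(M^*)$ to the welfare of the best stable matching.

### 1.2 Our Results

For two-sided markets with gross substitutes rewards we show the following.

- If rewards are monotone, a stable matching exists for arbitrary weights $a_{uv}\ge0$ (Theorem 1). With friendship utilities, the worst-case price of stability of such markets is exactly $\frac{1+\alpha_1}{\alpha_1+\min\{\alpha_2,\alpha_1^2\}}$ (Theorem 2).

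- If $\alpha_2\ge\alpha_1^2>0$, a stable matching exists whether or not rewards are monotone. For rational data it can be found in polynomial time from value oracles. If rewards are nonnegative, the matching found has at least an $\alpha_1$ fraction of the optimal welfare (Theorem 3).

- If $\alpha_2<\alpha_1^2$, a four-player market with some negative rewards has no stable matching (Theorem 4). For monotone rewards given by tables, finding a stable matching is PPAD-complete for every fixed rational pair in this range. This holds even when workers have capacity one and firms have capacity at most nine (Theorem 5).

Uniform altruism ($\alpha_d=\alpha$) and geometric decay ($\alpha_d=\alpha^d$) are therefore tractable. Caring only about one's neighbors, however slightly, makes the problem PPAD-hard. In particular, no polynomial-time variant of deferred acceptance can prove Theorem 1 unless all of PPAD is solvable in polynomial time.

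### 1.3 Related Work

Matching with externalities goes back at least to Sasaki and Toda [23]. Pycia and Yenmez [22] give conditions on choice functions under which deferred acceptance survives externalities, and Brânzei et al. [4] study additive externalities. Besides [2], the closest existence result we know is due to Castera, Fixary and Laraki [5]. They treat bipartite many-to-many markets with positive externalities, for payoffs that are separable over edges. Our payoffs are not separable, and this is the source of both the difficulty and the hardness.

Our existence proof finds a fractional solution by a fixed point argument and rounds it using an integral polytope. This outline is familiar from applications of Scarf's lemma [1, 19]. Csáji [7] recently showed that integral stable solutions can be PPAD-hard to find even when guaranteed to exist, for instance in unimodular hypergraphs. Our hard instances are ordinary two-sided markets, which are easy when friendship is absent. We reduce from Pure-Circuit [8] and obtain membership in PPAD from [13].

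Our algorithm simulates a market with taxed payments. Dupuy et al. [9] study such markets for selfish players, and Fleiner et al. [14] prove existence of equilibria with general frictions. We add the connection to friendship and a polynomial-time algorithm for a proportional tax under gross substitutes. The algorithm raises prices at unequal rates, as Dütting, Henzinger and Weber [10] do for unit-demand bidders, and uses the exchange graphs of weighted matroid intersection [15].

The condition $\alpha_2\ge\alpha_1^2$ is a form of transitivity. Transitive altruism also plays a role in [3], where altruists make actual gifts. A welfare bound of $1/\alpha$ appears in altruistic routing [6], and [12] studies the welfare of approximately stable one-to-one matchings of selfish players.

## 2 Stable Matching with Monotone Rewards

We identify sets with their 0/1 vectors and write $p(S)=\sum_{e\in S}p_e$. A set is *demanded* at prices $p$ if it maximizes the *surplus* $R(S)-p(S)$.

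A nonempty set $\mathcal D\subseteq\mathbb Z^n$ is *$M^\natural$-convex* if the following holds for all $x,y\in\mathcal D$ and $e$ with $x_e>y_e$. Either $\mathcal D$ contains both $x-1_e$ and $y+1_e$, or it contains both $x-1_e+1_f$ and $y+1_e-1_f$ for some $f$ with $x_f<y_f$.

It follows from the definitions that the demanded sets of a gross substitutes function form an $M^\natural$-convex set. Products, translations and negation preserve $M^\natural$-convexity, and sums over disjoint ground sets preserve gross substitutes. We use three further standard facts.

**Fact 1** [21, Theorem 6.26 and Chapter 10]. *For a gross substitutes function, a feasible set is demanded if and only if its surplus cannot be increased by adding, dropping or swapping one element. A demanded set can be found in polynomial time.*

**Fact 2** [21, Theorem 4.21 and Section 4.7]. *If $\mathcal D_1,\mathcal D_2$ are disjoint $M^\natural$-convex sets, then for some nonempty set $Y$ of coordinates, the intervals spanned by $\{x(Y):x\in\mathcal D_1\}$ and $\{x(Y):x\in\mathcal D_2\}$ are disjoint.*

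**Fact 3** (matroid intersection; [15], [21, Chapters 4 and 10]). *If $\mathcal D_1,\mathcal D_2\subseteq\{0,1\}^n$ are $M^\natural$-convex, then $\operatorname{conv}\mathcal D_1\cap\operatorname{conv}\mathcal D_2=\operatorname{conv}(\mathcal D_1\cap\mathcal D_2)$. Given a membership oracle and one member of each set, a linear function can be minimized over $\mathcal D_1\cap\mathcal D_2$ in polynomial time.*

### 2.1 Existence of a Stable Matching

**Theorem 1.** *Every market with monotone gross substitutes rewards and weights $a_{uv}\ge0$ has a stable matching. If the data are rational and each reward function is given as a table over its feasible sets, then finding one is in PPAD.*

The idea is to give each player two price vectors. The first, $\mu^v$, measures what each edge is worth to $v$. This is what other players see when they care about $v$. The second, $\nu^v$, measures the opportunity cost of the capacity that the edge uses.

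Call $\gamma\in[0,1]$ *admissible* if $a_{uy}\ge\gamma a_{vy}$ whenever $uv\in E$ and $y\ne u$ is either $v$ or a neighbor of $v$. The value $\gamma=0$ is always admissible and suffices for Theorem 1. Larger values will give better welfare. For a player $u$, any edge $f$, and an edge $e=uv$, put

$$q^u_f=\sum_{y\in f}a_{uy}\,\mu^y_f,\qquad g^u_e=q^u_e-\nu^u_e-\gamma\nu^v_e .$$

**Definition 1.** A *certificate* for a matching $M$ consists of numbers $b_v\ge0$ and nonnegative vectors $\mu^v,\nu^v\in\mathbb R^{E_v}$ such that:

- **(C1)** $R_v(S)\le b_v+\mu^v(S)$ for all $S\in\mathcal F_v$, with equality for $S=M_v$;
- **(C2)** $M_v$ maximizes $\nu^v(S)$ over $S\in\mathcal F_v$;
- **(C3)** $\min\{g^u_e,g^v_e\}\le0$ for every edge $e=uv$, with equality if $e\in M$.

**Lemma 1.** *If rewards are monotone and $\gamma$ is admissible, a matching with a certificate is stable.*

*Proof.* Dropping edges increases nobody's reward, so it increases nobody's utility. Now let $e=uv\notin M$, named so that $g^u_e\le0$. Suppose $e$ is added while $u$ drops $D_u$ and $v$ drops $D_v$. Applying (C1) to every player gives

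$$\Delta U_u\le q^u_e-\sum_{f\in D_u}q^u_f-\sum_{f\in D_v}q^u_f .$$

For $f\in D_u$, (C3) gives $q^u_f\ge\nu^u_f$. For $f\in D_v$, admissibility and $\mu\ge0$ give $q^u_f\ge\gamma q^v_f$, which is at least $\gamma\nu^v_f$ by (C3). Hence

$$\Delta U_u\le\big[\nu^u_e-\nu^u(D_u)\big]+\gamma\big[\nu^v_e-\nu^v(D_v)\big].$$

Both brackets are nonpositive by (C2). ∎

The proof relies on $\mu\ge0$. The next lemma shows that nonnegative vectors suffice even at fractional points. Let $K_v=\operatorname{conv}\mathcal F_v$ and

$$P_v=\{(b,\mu)\in[0,L]\times[0,L]^{E_v}:\ b+\mu(S)\ge R_v(S)\text{ for all }S\in\mathcal F_v\}.$$

Call $S$ *tight* for $(b,\mu)$ if $b+\mu(S)=R_v(S)$.

**Lemma 2.** *Let $R_v$ be monotone and $x\in K_v$. If $(b,\mu)$ minimizes $b+\mu\cdot x$ over $P_v$, then $x$ is a convex combination of sets tight for $(b,\mu)$.*

*Proof.* The least concave majorant of $R_v$ on $K_v$ is piecewise affine. Since $K_v$ is full-dimensional, the full-dimensional pieces cover it. Thus $R_v$ has an affine majorant $(b',\mu')$ whose family $\mathcal D$ of tight sets has a full-dimensional hull containing $x$. These sets are the ones demanded at $\mu'$, so $\mathcal D$ is $M^\natural$-convex.

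Fix $e\in E_v$. For every nonempty $Y$, the quantity $|S\cap Y|$ takes at least two integer values on $\mathcal D$. Translating by $1_e$ shifts these values by at most one. By Fact 2, $\mathcal D$ meets $\mathcal D+1_e$, so $\mathcal D$ contains both $S$ and $S+e$ for some $S\not\ni e$. Therefore $\mu'_e=R_v(S+e)-R_v(S)\in[0,L]$. Also $b'\ge R_v(\emptyset)=0$, and any tight set shows $b'\le L$. Hence $(b',\mu')\in P_v$.

Write $x=\sum_{S\in\mathcal D}\lambda_S S$ as a convex combination. By minimality,

$$\sum_S\lambda_S\big(b+\mu(S)\big)\le b'+\mu'\cdot x=\sum_S\lambda_SR_v(S).$$

So every $S$ with $\lambda_S>0$ is tight for $(b,\mu)$. ∎

**Lemma 3.** *If rewards are monotone, then for every $\gamma\in[0,1]$ some matching has a certificate.*

*Proof.* Let $\Lambda=1+2L\max_{u,v}a_{uv}$. For $x\in\mathbb R^E$, let $x^v$ be its restriction to $E_v$. Consider an auxiliary game with the following agents.

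- For each $v$, one agent chooses $(b_v,\mu^v)\in P_v$ to minimize $b_v+\mu^v\cdot x^v$.
- For each $v$, another agent chooses $\nu^v\in[0,\Lambda]^{E_v}$ and $k_v\le m\Lambda$, subject to $k_v\ge\nu^v(S)$ for all $S\in\mathcal F_v$. It maximizes $\nu^v\cdot x^v-k_v$.
- For each edge $e=uv$, an agent chooses $x_e\in[0,2]$ to maximize $x_e\min\{g^u_e,g^v_e\}$.

The strategy sets are nonempty polytopes. Payoffs are continuous, and linear in each agent's own strategy. By Kakutani's theorem the game has an equilibrium, which we fix.

We first show $x^v\in K_v$. Otherwise some vector separates $x^v$ from $K_v$. Since $\mathcal F_v$ is closed under subsets and $x\ge0$, the positive part of that vector also separates. So the second agent of $v$ has positive payoff. It must then have $\nu^v_e=\Lambda$ for some $e$ with $x_e>0$. If not, it could set $\nu^v$ to zero outside the support of $x$, scale up slightly, and gain. But $\Lambda>q^v_e$, so $g^v_e<0$, which forces $x_e=0$. This is a contradiction.

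In particular $x_e\le1<2$ for all $e$. Hence $\min\{g^u_e,g^v_e\}\le0$, with equality if $x_e>0$. Also, the second agent of $v$ has optimal payoff zero, so $\nu^v\cdot x^v=k_v=\max_S\nu^v(S)$.

By Lemma 2, $x^v$ is a convex combination of sets tight for $(b_v,\mu^v)$. Each of these sets must also satisfy $\nu^v(S)=k_v$. Let $\mathcal D_v$ be the family of all feasible sets with both properties. It consists exactly of the sets demanded at prices $\mu^v-\nu^v$, so it is $M^\natural$-convex.

As $G$ is bipartite, $\prod_{v\in A}\mathcal D_v$ and $\prod_{v\in B}\mathcal D_v$ are $M^\natural$-convex subsets of $\{0,1\}^E$. Both hulls contain $x$. By Fact 3, $x$ is a convex combination of common members, so some common member $M$ lies within the support of $x$. This matching satisfies (C1)–(C3). ∎

*Proof of Theorem 1.* Existence follows from Lemmas 1 and 3 with $\gamma=0$.

For membership in PPAD we use [13, Section 4.3.1]. It places exact equilibria in PPAD when strategy sets are explicit nonempty polytopes, payoffs are concave in one's own strategy, and their gradients are computed by circuits with $+,-,\min,\max$ and multiplication by rational constants. The auxiliary game has this form when rewards are given by tables. Given its equilibrium, Fact 3 finds $M$ in polynomial time by minimizing the number of edges outside the support of $x$. ∎

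### 2.2 Price of Stability

**Theorem 2.** *With monotone gross substitutes rewards and friendship utilities, the price of stability is at most $\rho=\frac{1+\alpha}{\alpha+\min\{\beta,\alpha^2\}}$. The bound is tight for all $\alpha\in(0,1]$ and $\beta\in[0,\alpha]$.*

*Proof.* The value $\gamma=\min\{\alpha,\beta/\alpha\}$ is admissible, and $\rho=\frac{1+\alpha}{\alpha(1+\gamma)}\ge1$. Take a matching $M$ with a certificate for this $\gamma$. For $e=uv$ let $\mu_e=\mu^u_e+\mu^v_e$ and $\nu_e=\nu^u_e+\nu^v_e$.

Every edge has an endpoint $u$ with $g^u_e\le0$, so $\alpha\mu_e\le q^u_e\le\nu_e$. For $e\in M$ we have $g^u_e+g^v_e\ge0$, so $(1+\gamma)\nu_e\le(1+\alpha)\mu_e$. Together with (C2), this gives

$$\alpha\mu(M^*)\le\nu(M^*)\le\nu(M)\le\tfrac{1+\alpha}{1+\gamma}\,\mu(M).$$

By (C1),

$$W(M^*)\le\sum_vb_v+\mu(M^*)\le\rho\Big(\sum_vb_v+\mu(M)\Big)=\rho W(M).$$

**Tightness.** All capacities in the following examples are one. For $\beta\le\alpha^2$ we use the path $w,u,v,z$ of [2, Section 4.3]. Each outer edge gives reward 1 to its outer endpoint and 0 to its inner endpoint. The middle edge gives $r>\frac{\alpha+\beta}{1+\alpha}$ to both endpoints. Then $uv$ blocks every matching that omits it. The price of stability is at least $1/r$, which approaches $\rho$.

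For $\beta>\alpha^2$ we have $0<\beta<1$. Take a star with edges $0,\dots,k$, where edge $i$ gives $\beta^i$ to the leaf and $(\alpha+\epsilon)(1-\beta^i)$ to the center. Edge 0 blocks the empty matching. When edge $i+1$ replaces edge $i$, the center gains $\epsilon(\beta^i-\beta^{i+1})$ and the new leaf gains $\alpha(\alpha+\epsilon)(\beta^i-\beta^{i+1})$. So only edge $k$ can be stable. Its welfare tends to $\alpha+\epsilon$ as $k$ grows, while edge 0 has welfare 1. ∎

## 3 Stable Matching with Slowly Decaying Friendship

In this section rewards need not be monotone.

**Theorem 3.** *Let $\beta\ge\alpha^2>0$. Every market with gross substitutes rewards and friendship utilities has a stable matching $M$. For rational data, it can be computed in polynomial time from value oracles. If all rewards are nonnegative, it satisfies $W(M)\ge\alpha W(M^*)$.*

### 3.1 Friendship and Taxed Payments

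Imagine that the players are selfish and can pay each other, but only an $\alpha$ fraction of each payment arrives. Describe the payment on edge $e$ by a number $t_e$. The firm pays $t_e$ if $t_e\ge0$, and the worker pays $-t_e$ otherwise. With $\phi(t)=\max\{t,\alpha t\}$, the firm faces the price $\phi(t_e)$ and the worker faces the price $\phi(-t_e)$.

Let $\mathcal D_A(t)$ be the family of edge sets in which every worker gets a demanded set. Define $\mathcal D_B(t)$ in the same way for firms. These are the demand families of the gross substitutes functions $\sum_{v\in A}R_v$ and $\sum_{v\in B}R_v$ on $E$. The payments are only a device, and none is actually made.

**Lemma 4.** *Let $\beta\ge\alpha^2$ and $M\in\mathcal D_A(t)\cap\mathcal D_B(t)$. Then $M$ is stable. If rewards are nonnegative, then $W(M)\ge\alpha W(M^*)$.*

*Proof.* Let $\pi^v_e$ be the price that $v$ faces for $e$. With $s=|t_e|$, the payer has price $s$ and the *payee* has price $-\alpha s$. For any matching $M'$ and any player $y$,

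$$R_y(M'_y)-R_y(M_y)\le\pi^y(M'_y)-\pi^y(M_y).$$

So the gain of a player $u$ is at most the sum of the *perceived prices* $\sum_{y\in f}a_{uy}\pi^y_f$ of the added edges, minus that of the dropped edges.

An edge at $u$ has perceived price $(1-\alpha^2)s$ if $u$ is its payer, and $0$ if $u$ is its payee. Any other edge at a neighbor $v$ of $u$ has perceived price $\alpha(1-\beta)s$ if $v$ is its payer, and $(\beta-\alpha^2)s$ if $v$ is its payee. All four values are nonnegative. Thus nobody gains by dropping edges, and the payee of a new edge never gains from a deviation that adds it. Hence $M$ is stable.

For the welfare bound, let $Y_v$ be the set of edges of $M^*$ whose payee is $v$. Comparing $M_v$ with $M^*_v$ and with $Y_v$, and using $R_v(Y_v)\ge0$, we get

$$R_v(M_v)-\pi^v(M_v)\ge\alpha\big[R_v(M_v^*)-\pi^v(M_v^*)\big]-(1-\alpha)\pi^v(Y_v).$$

Sum over $v$. The left side is at most $W(M)$, because the two prices of an edge have a nonnegative sum. On the right, the prices of each edge of $M^*$ contribute $-\alpha s+\alpha s=0$. What remains is $\alpha W(M^*)$. ∎

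### 3.2 The Ascending-Offers Algorithm

It remains to find $t$ and $M$. Call $(M,O)$ a *valid pair* at $t$ if $M\in\mathcal D_A(t)$, $O\in\mathcal D_B(t)$ and $M\subseteq O$. We think of $O$ as the offers made and of $M$ as the offers accepted. Let $\chi_e=1$ if $t_e\ge0$, and $\chi_e=0$ otherwise. Define

$$\Psi(M,O)=(m+1)\big(|O|-|M|\big)+\chi(M)+\chi(O).$$

The *exchange graph* of a valid pair has vertex set $E\cup\{*\}$. Adding or removing $*$ leaves a set unchanged, and $\chi_*=0$. There are two kinds of arcs.

- A *worker arc* $e\to f$ has length $\chi_e-\chi_f$. It is present if $e\in E\setminus M$, $f\in M\cup\{*\}$ and $M+e-f\in\mathcal D_A(t)$.
- A *firm arc* $e\to f$ has length $\chi_f-\chi_e$. It is present if $e\in O$, $f\in(E\setminus O)\cup\{*\}$ and $O-e+f\in\mathcal D_B(t)$.

The edges in $O\setminus M$ are called *roots*, and no arc enters them. The *label* $\ell_e$ is the shortest distance from a root to $e$. If $e$ is unreachable, we set $\ell_e=\infty$ and read $\alpha^\infty$ as $0$.

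1. Set every $t_e=-(L+1)$. Let $M=\emptyset$ and choose any $O\in\mathcal D_B(t)$.
2. If $(M,O)$ does not minimize $\Psi$ among the valid pairs at $t$, replace it by a pair that does. If $M=O$, stop.
3. Raise each $t_e$ at rate $\alpha^{\ell_e}$, until some negative $t_e$ reaches 0 or any further increase would make $(M,O)$ invalid. Return to step 2.

The initial pair is valid, because workers face the price $L+1$ on every edge.

### 3.3 Convergence of Ascending-Offers

The first lemma shows that the labels are well defined. The second gives a measure of progress.

**Lemma 5.** *Step 2 takes polynomial time. After it, the exchange graph has no negative cycle, and $\ell_*=\infty$.*

*Proof.* Encode a pair as $(M,E\setminus O)$. The two demand conditions then define one $M^\natural$-convex set. The condition $M\subseteq O$ defines another, namely the independent sets of a partition matroid. By Fact 3 we can minimize $\Psi$ in polynomial time. Moreover, the minimizer is also optimal among all fractional pairs $x\in\operatorname{conv}\mathcal D_A(t)$, $y\in\operatorname{conv}\mathcal D_B(t)$ with $x\le y$.

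Take a simple cycle, or a simple path from a root to $*$. Starting from $(x,y)=(M,O)$, perform an $\epsilon=1/(m+1)$ fraction of the exchange of each of its arcs. Both $x$ and $y$ stay in their hulls. An arc $e\to f$ moves $\epsilon$ units of $y-x$ from $e$ to $f$, and changes $\chi\cdot(x+y)$ by $\epsilon$ times its length.

A cycle leaves $y-x$ unchanged, so a negative cycle would decrease $\Psi$. A path lowers $y-x$ only at its root, where it was 1. The path has length at most $m$, so it too would decrease $\Psi$. Both contradict optimality. ∎

**Lemma 6.** *Each execution of step 3 has positive, finite duration. If it leaves $\chi$ unchanged and the next step 2 keeps the pair, then no label increases and some label decreases.*

*Proof.* A root $e$ moves at rate 1. It belongs to a demanded set $O$, so $t_e\le\phi(t_e)\le2L$. The duration is therefore at most $3L+1$.

By Fact 1, the pair stays valid as long as no single addition, removal or swap increases the surplus of $M$ or of $O$. Call the change in surplus the *advantage* of the move. Workers' prices fall and firms' prices rise, so the advantage of a removal from $M$ or an addition to $O$ does not grow. Every other move has the form of a worker or firm arc $e\to f$, and that arc is present exactly when the advantage is zero. The advantage grows at rate

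$$\alpha^{\chi_e+\ell_e}-\alpha^{\chi_f+\ell_f}\quad\text{(worker)},\qquad \alpha^{1-\chi_e+\ell_e}-\alpha^{1-\chi_f+\ell_f}\quad\text{(firm)}.$$

In both cases the rate is nonpositive if $\ell_f\le\ell_e+\text{length}(e\to f)$, and it is zero if equality holds. Every arc that is present satisfies this inequality, so the duration is positive. Arcs on shortest paths satisfy it with equality, so they remain present.

Now suppose that $\chi$ and the pair do not change. The old shortest paths survive, so no label increases. The step ended because a move with positive rate reached advantage zero. This move is a new arc $e\to f$ with $\ell_f>\ell_e+\text{length}(e\to f)$, so the label of $f$ decreases. By Lemma 5, $f\ne*$. ∎

*Proof of Theorem 3.* Each $\chi_e$ changes at most once, and each change adds at most 2 to $\Psi$. Initially $\Psi\le m(m+1)$, and every replacement of the pair decreases this nonnegative integer. So $\chi$ and the pair change $O(m^2)$ times in total. Finite labels are integers in $[-m,m]$. By Lemma 6, there are $O(m^2)$ iterations between two such changes. The algorithm thus stops after $O(m^4)$ iterations with $M=O$, and Lemma 4 applies.

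For rational data, each duration is the absolute value of a current advantage or of some $t_e$, divided by a rate of polynomial bit length. Each iteration therefore multiplies a common denominator of the $t_e$ by a number of polynomial bit length. It increases each $t_e$ by at most $(3L+1)\alpha^{-m}$. All numbers thus keep polynomial size. ∎

## 4 Stable Matching with Quickly Decaying Friendship

We now assume $\beta<\alpha^2$, and hence $\beta<1$. Then $\frac1\alpha<\frac{1+\alpha}{\alpha+\beta}$, and we fix a rational $c$ strictly between these two numbers. It satisfies

$$\alpha c>1\qquad\text{and}\qquad\delta:=\alpha-\beta c>0. \tag{1}$$

Inequalities (1) describe a disagreement between friends. A player $v$ is willing to give up one unit of reward so that a neighbor receives $c$. Every other neighbor of $v$ would prefer that $v$ did not. Both results of this section exploit this disagreement.

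### 4.1 Nonexistence with Negative Rewards

**Theorem 4.** *If $\beta<\alpha^2$, some one-to-one market with four players, in which some rewards are negative, has no stable matching.*

*Proof.* Take the path $w,u,v,z$ with unit capacities. Each outer edge gives $c$ to its outer endpoint and $-1$ to its inner endpoint. The middle edge gives 0 to both. A missing outer edge always blocks, since its endpoints gain $\alpha c-1>0$ and $c-\alpha>0$. If both outer edges are present, then $uv$ blocks, since each endpoint gains $1+\alpha-(\alpha+\beta)c>0$. ∎

### 4.2 Hardness with Monotone Rewards

**Theorem 5.** *Fix rational $\alpha\in(0,1]$ and $\beta\in[0,\alpha^2)$. Finding a stable matching under friendship utilities, for monotone gross substitutes rewards given by tables, is PPAD-complete. This holds even if workers have capacity 1 and degree at most 2, firms have capacity at most 9 and degree at most 18, and rewards are integers bounded by a constant depending only on $\alpha$ and $\beta$.*

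We reduce from Pure-Circuit. An instance is a set of nodes and gates, possibly with cycles, in which each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

- A NOT gate has one input and a NOR gate has two. The output is 1 if all inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

The problem is PPAD-complete even if every node is the input of exactly one gate [8, Corollary 2.3].

We use three kinds of *component* firms. An *inverter* uses (1) to negate a signal. Its output is weak when $\beta$ is close to $\alpha^2$, so *repeaters* amplify it. A *splitter* implements purification.

**Constants.** Choose rationals $\beta<\sigma<\kappa<\lambda<1$, and put $d_i=\delta\lambda^{-i}$. Choose $J\ge1$ with $d_J>\max\{c,9\delta\}$. Choose a rational $\eta>0$ with $\eta<(\lambda-\kappa)\delta$ and $\alpha(c-\eta)>1$. Finally, let $h$ be an integer that is sufficiently large in terms of all these constants.

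**Wires.** A *wire* from component $v$ to component $v'$ is a path $v,u,w,z,v'$. Here $u$ is a worker called the *sender*, $w$ is a firm called the *relay*, and $z$ is a worker called the *receiver*. All three have capacity one and no other edges. The wire has a *strength* $d>0$ and an *offset* $s>0$, and its rewards are as follows.

- The sender gets 0 at $v$ and $s$ at the relay.
- The receiver gets $d$ at the relay. At $v'$ it gets $c$ if $v'$ is an inverter, and $\eta$ otherwise.
- The relay gets $h$ from the sender and 0 from the receiver.

A component gets $h$ for each sender it employs, plus a *base reward* defined below. The wire is *on* if its sender works at the relay, and *off* otherwise.

**Inverters.** An inverter has at most four incoming wires, of strength $d_J$. It has at most five outgoing wires, of strength $d_0=\delta$ and offset $\sigma\delta$. It is also adjacent to nine *fillers*, who are workers with no other edge and get reward $\eta$ from it. Its capacity is 9. Its base reward is the minimum of 8 and the number of senders and fillers it employs. Receivers take up positions but contribute nothing.

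**Repeaters and Splitters.** A repeater has one incoming wire of strength $d_{i-1}$ and one outgoing wire of strength $d_i$, for some $1\le i\le J$. The outgoing wire has *threshold* $\theta=1$. A splitter has five incoming wires of strength $d_J$ and four outgoing wires of strength $d_0$. Two of these have threshold $\theta=4$, and two have threshold $\theta=5$.

In both cases, let $N\in\{2,9\}$ be the degree of the firm and $d$ the strength of its outgoing wires. The capacity is $N$, and the $n$-th employee adds $\kappa d(N-n)/\alpha$ to the base reward. An outgoing wire with threshold $\theta$ has offset

$$s=\sigma d+\kappa d\,(N-\theta-1). \tag{2}$$

All rewards are monotone and have the form of the example in Section 1.1. Multiplying by a common denominator makes them bounded integers. The next three lemmas concern an arbitrary stable matching in a market built from these parts.

**Lemma 7.** *Every inverter is full and every sender is employed. The receiver of a wire works at the relay if the wire is off, and at $v'$ if the wire is on.*

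*Proof.* A firm with a vacancy forms a blocking pair with any unemployed neighbor who would get a positive reward there. Since an inverter has nine fillers, it must be full. An unemployed sender could join its relay, displacing the receiver if necessary. The sender would gain at least $\alpha h-\beta d>0$ and the relay at least $h-\alpha d>0$. So every sender is employed.

Suppose the wire is off and $z$ is not at the relay, which is then vacant. Let $r$ be the current reward of $z$, and let $\mu$ be the reward that $v'$ loses if $z$ leaves. Both are zero if $z$ is unemployed. We have $r+\alpha\mu<d$ in each case:

- if $v'$ is an inverter, then $r+\alpha\mu\le c<d_J$;
- if $v'$ is a repeater, then $r+\alpha\mu\le\eta+\kappa d_i<\lambda d_i=d_{i-1}$;
- if $v'$ is a splitter, then $r+\alpha\mu\le\eta+8\kappa\delta<9\delta<d_J$.

By moving to the relay, $z$ gains $d-r-\alpha\mu>0$. The relay gains $\alpha(d-r)-\beta\mu\ge\alpha(d-r-\alpha\mu)>0$. This contradicts stability.

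Suppose the wire is on and $z$ is not at $v'$. Then $z$ is unemployed, so $v'$ has no vacancy and must be an inverter. It employs at most three receivers and five senders, so it employs a filler. Replacing that filler by $z$ lowers its reward by at most 1. The inverter gains at least $\alpha(c-\eta)-1>0$, and $z$ gains at least $c-\alpha-\beta\eta\ge c-\eta-1>0$. This again contradicts stability. ∎

**Lemma 8.** *Consider a wire of strength $d$ and offset $s$ that leaves component $v$.*

*(a) If it is off, and losing its sender would lower the base reward of $v$ by $\mu$, then $\alpha\mu\ge s-\beta d$.*

*(b) Suppose it is on, and $v$ can hire its sender either into a vacancy or in place of a receiver. Let $\mu$ be the resulting increase in base reward, and let $\zeta$ be the reward of the dismissed receiver, or 0 if there is none. Then $\alpha\mu-\beta\zeta\le s$.*

*Proof.* Consider moving the sender to its other firm. Apart from terms bounded independently of $h$, the hiring firm gains reward $h$ and the other firm loses $h$. The two firms are at distance two, so these terms add $(1-\beta)h$ to the utility of the hiring firm. For large $h$ that firm strictly gains, and stability requires that the sender does not.

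In the utility of the sender, the two terms involving $h$ cancel. In case (a) it displaces the receiver at the relay, and its gain is $s-\alpha\mu-\beta d$. In case (b) its gain is $-s+\alpha\mu-\beta\zeta$. ∎

**Lemma 9.** *The components behave as follows.*

1. *If no input of an inverter is on, all its outputs are on. If at least two inputs are on, all its outputs are off.*
2. *The output of a repeater has the same state as its input.*
3. *If all inputs of a splitter have the same state, all its outputs have that state. Whatever the inputs are, for at least one threshold the two outputs with that threshold have the same state.*

*Proof.* Suppose $k$ inputs of an inverter are on. By Lemma 7 it employs $k$ receivers, and $9-k$ senders and fillers. If $k=0$, an output that is off has $\mu=0$. Lemma 8(a) then gives $0\ge(\sigma-\beta)\delta$, which is false. If $k\ge2$, the sender of an output that is on can replace a receiver, with $\mu=1$ and $\zeta=c$. Lemma 8(b) then gives $\delta\le\sigma\delta$, which is also false. This proves the first part.

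Now let a repeater or splitter have $n$ employees. By Lemma 7, $n$ is the number of inputs that are on plus the number of outputs that are off. Consider an output with threshold $\theta$. If it is off and $n>\theta$, then (2) gives

$$\alpha\mu=\kappa d(N-n)\le s-\sigma d<s-\beta d,$$

contrary to Lemma 8(a). If it is on and $n<\theta$, then hiring its sender into a vacancy has

$$\alpha\mu=\kappa d(N-n-1)\ge s+(\kappa-\sigma)d>s,$$

contrary to Lemma 8(b). So the output is on whenever $n>\theta$, and off whenever $n<\theta$.

If all inputs are on and some output is off, then $n\ge2$ for a repeater and $n\ge6$ for a splitter. If all inputs are off and some output is on, then $n=0$ for a repeater and $n\le3$ for a splitter. Each case contradicts the preceding paragraph. Finally, $n$ differs from at least one of 4 and 5, and the two splitter outputs with that threshold agree. ∎

*Proof of Theorem 5.* Membership in PPAD is part of Theorem 1. For hardness, define a *link* to be a chain of wires of strengths $d_0,\dots,d_J$, joined by $J$ repeaters. By Lemma 9, all wires of a link have the same state. Given a Pure-Circuit instance, create an inverter $I_i$ for every node $i$, and connect the inverters as follows.

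- For a NOT or NOR gate with output $j$, add two links from $I_i$ to $I_j$ for each input $i$.
- For a PURIFY gate with input $i$ and outputs $j,k$, add two links from $I_i$ to a new inverter, and five links from that inverter to a new splitter. Lead the splitter's two links of threshold 4 to $I_j$, and its two links of threshold 5 to $I_k$.

This market has linear size and meets the stated bounds. Given a stable matching, assign node $i$ the value 1 if no input of $I_i$ is on, the value 0 if at least two are on, and $\bot$ otherwise. By Lemma 9, all links leaving $I_i$ are on if $i$ has value 1, and all are off if $i$ has value 0.

Consider a NOT or NOR gate with output $j$. If all its inputs are 0, no input of $I_j$ is on, so $j$ has value 1. If some input is 1, at least two inputs of $I_j$ are on, so $j$ has value 0.

Consider a PURIFY gate. An input in $\{0,1\}$ is negated by the new inverter, copied by the splitter, and negated again by $I_j$ and $I_k$. So both outputs equal it. For any input, the third part of Lemma 9 shows that one of $I_j,I_k$ has zero or two inputs on, so its node has a value in $\{0,1\}$. Thus every stable matching yields a solution of the Pure-Circuit instance. ∎

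**Discussion.** The same quantity drives both sides of the threshold. In Lemma 4, a player assigns perceived price $(\beta-\alpha^2)s$ to an edge on which its prospective partner is being subsidized. If this is nonnegative, the player respects the partner's other commitments, and one vector of payments supports everybody's choices. If it is negative, the player may want to relieve the partner of those commitments, which is what the sender at an inverter does. Below the threshold, Theorem 2 shows that more concern for friends of friends improves the worst-case price of stability. At $\alpha_2=\alpha_1^2$ this improvement stops, and a matching that meets the bound becomes computable in polynomial time.
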